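# Making All Parameters of an Arbitrary Parameterized Quantum Circuit Trainable at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Barren plateaus can be removed from a parameterized quantum circuit (PQC) by inserting gadgets that act trivially when their angles vanish. Chen, Shao, Liu and Wei proved this for local observables under a light-cone condition, and showed how to activate $O(\log n)$ otherwise untrainable parameters at a time. We remove both hypotheses and activate all parameters in one circuit. For any PQC with $m$ parameters, any input state and any observable whose largest Pauli coefficient is one, our modified circuit has loss variance at least $1/16$, and every original parameter has gradient variance at least $1/(600(m+1))$. As before, we add only Clifford gates and Pauli rotations with independent uniform angles, and no expressibility is lost. We also prove that the rate $1/m$ is optimal, up to a polylogarithmic factor, among all polynomial-size modifications of this kind. A second construction uses $\lceil\log_2m\rceil+2$ ancillas and keeps all original parameters trainable under Pauli gate noise.

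## I. Introduction

A variational quantum algorithm tunes the angles of a PQC to minimize the expectation value of an observable. For many circuits on $n$ qubits, the derivatives of this loss at random angles have variance exponentially small in $n$. This is the barren plateau phenomenon [2]. Observables of large weight can cause it even at constant depth [3].

One remedy is to initialize the angles in a narrow region [4]. Another is to keep uniform initialization and add ancillas or nonunitary operations [5,6]. Chen, Shao, Liu and Wei [1] gave a version of the second remedy for arbitrary circuits of Clifford gates and Pauli rotations. Their modified PQC (MPQC) contains a gadget layer and reduces to the original circuit when the new angles are zero. Their main theorem assumes that $O=\sum_\alpha c_\alpha Q_\alpha$ is local and that the backward light cone of each term meets the layer in at most $K=O(\log n)$ qubits. It gives

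$$\operatorname{Var}[L]\ge(\tau/4)^K\sum_\alpha c_\alpha^2,\tag{1}$$

where $\tau\le1/3$ depends on the ancilla state. Under a further light-cone condition they also bound the gradients after the layer, and activate $O(\log n)$ chosen parameters before it.

A large loss variance does not make every parameter trainable [7,8]. In particular, Shirgure, Kökcü and Niu [7] showed that sparsely placed gadget layers can leave many parameters on a plateau. Can a single modification make all parameters trainable, for every observable? If so, how large can the smallest gradient variance be?

In this work we show that it can, and that the best general guarantee is $1/m$ up to polylogarithmic factors. The construction builds on the idea in [1] of moving the back-propagated observable onto ancillas. There it is spread over $O(\sqrt m)$ anticommuting operators, which evolve as in a free-fermion circuit [9]. Each original gate is coupled to these operators and uncoupled from them gradually. This step is inspired by countercurrent heat exchange, whose description by repeated pairwise averaging is studied in [10,11].

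## II. Modified Parameterized Quantum Circuits

Write $R_P(\theta)=e^{-i\theta P/2}$. A PQC is a product

$$\mathcal C(\boldsymbol\theta)=U_m(\theta_m)\cdots U_1(\theta_1),\qquad U_j(\theta_j)=R_{P_j}(\theta_j)C_j,$$

where $C_j$ is a Clifford gate and $P_j\ne I$ is a Pauli word. The observable is $O=\sum_\alpha c_\alpha Q_\alpha$, with distinct nonidentity words $Q_\alpha$ of weight $|Q_\alpha|$. Let $c_*Q_*$ be a term whose coefficient has the largest absolute value.

**Definition.** An *MPQC of $\mathcal C$* is obtained by adding ancillas, each in a fixed single-qubit state, and inserting Clifford gates and Pauli rotations. Each inserted rotation has its own angle, and these angles form the vector $\boldsymbol\phi$. The ancillas are discarded at the end. The resulting channel $\Phi$ must satisfy

$$\Phi(\boldsymbol\theta,\mathbf0)(\rho)=\mathcal C(\boldsymbol\theta)\rho\,\mathcal C(\boldsymbol\theta)^\dagger\quad\text{for all }\boldsymbol\theta,\rho.\tag{2}$$

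This class includes the circuits of [1]. By (2), an MPQC is at least as expressive as $\mathcal C$. Its loss is $L=\operatorname{tr}[O\,\Phi(\boldsymbol\theta,\boldsymbol\phi)(\rho)]$. All variances are taken with every angle independent and uniform on $[0,2\pi)$.

## III. Absence of Barren Plateaus for All Parameters

Our main result is the following. The circuit is described in Appendix A and analyzed in Appendix C.

**Theorem 1.** *For every PQC and every observable there is an explicit MPQC, with $n+O(\sqrt m)$ ancillas and $O(n+m^{3/2})$ added gates, such that for every input state*

$$\operatorname{Var}[L]\ge\frac{c_*^2}{16}+\frac14\sum_\alpha c_\alpha^2\,12^{-|Q_\alpha|},\tag{3}$$

$$\operatorname{Var}\left[\frac{\partial L}{\partial\theta_j}\right]\ge\frac{c_*^2}{600(m+1)}\qquad\text{for every }j=1,\dots,m.\tag{4}$$

*Every added angle has gradient variance $\Omega(c_*^2/m^2)$, except possibly the $3n$ angles of one gadget layer taken from [1].*

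A Pauli rotation of any weight counts as one gate here.

For local observables, (3) is $\Omega(\sum_\alpha c_\alpha^2)$, which matches the best case of (1) up to a constant. For an arbitrary observable with $M$ terms it is at least $\sum_\alpha c_\alpha^2/(16M)$. For example, when $O=Z^{\otimes n}$, placing the layer of [1] at the end gives the bound $12^{-n}$, while (3) gives $1/16$. Inequality (4) holds for all $m$ parameters in the same circuit, whatever its depth or geometry.

## IV. Optimality of the Rate

Let $\mathcal C_{n,m}$ consist of the first $m$ gates obtained by repeating the layer

$$R_{Z_1},\dots,R_{Z_n},\quad R_{X_1},\dots,R_{X_n},\quad R_{X^{\otimes n}},$$

with a separate angle for each gate.

**Theorem 2.** *Let $m\ge2$ and $n\ge10\ln m$. Let the input be $|0^n\rangle$ and let the observable be a Pauli word. Every MPQC of $\mathcal C_{n,m}$ with $N$ rotations in total, and any number of ancillas, satisfies*

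$$\sum_{j=1}^m\operatorname{Var}\left[\frac{\partial L}{\partial\theta_j}\right]=O(n^2\log N),$$

*with an absolute implied constant.*

The proof is in Appendix D. For $n=\lceil10\ln m\rceil$ and $N=\operatorname{poly}(m)$, some original parameter has gradient variance $O(\log^3m/m)$. Thus (4) is optimal up to a factor $O(\log^3m)$, and its exponent is optimal even among modifications of size $2^{m^{o(1)}}$. Idle qubits can be regarded as ancillas, so the example may be padded until $m$ is polynomial in the number of qubits.

## V. Noise Robustness

The Pauli paths used to prove (4) meet many gates, so that bound does not carry over to constant noise. A smaller circuit does tolerate noise, at the price of a larger exponent.

Following [1], suppose each gate is followed by a Pauli channel on the qubits of that gate, with total error probability at most $\gamma<1/2$. Idle qubits are noiseless, and a Pauli rotation again counts as one gate.

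**Theorem 3.** *Put $q=\lceil\log_2m\rceil$. For every PQC and every observable there is an MPQC with $q+2$ ancillas and $O(n+m)$ added gates whose noisy loss $\widetilde L$ satisfies, for every input and every $j$,*

$$\operatorname{Var}[\widetilde L]\ge\frac{(1-2\gamma)^8c_*^2}{16},\qquad \operatorname{Var}\left[\frac{\partial\widetilde L}{\partial\theta_j}\right]\ge\frac{(1-2\gamma)^{6q+14}c_*^2}{256\,m^3}.$$

*One added gate acts on at most $|Q_*|+1$ qubits. All the others act on at most two.*

For fixed $\gamma$, all $m$ gradient variances are therefore at least $c_*^2/\operatorname{poly}(m)$. The proof is in Appendix E.

## VI. Conclusions and Discussions

An arbitrary PQC can be modified so that all of its parameters are trainable together, for local and global observables alike. With polynomially many added gates, the best general guarantee is $m^{-1+o(1)}$.

As in [1], trainability here means a variance bound at random initialization. The terms that certify it pass through the ancillas and need not point along the gradient of the original loss. We make no claim about convergence or classical hardness. Theorem 2 concerns the class defined in Section II, and does not cover shared angles, nonuniform initialization or fixed non-Clifford gates inside the circuit.

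Three questions remain open: whether the logarithms in Theorem 2 can be removed, whether the rate $1/m$ needs about $\sqrt m$ ancillas, and what the optimal exponent is under noise.

# Supplemental Material

## Appendix A. Circuit architectures

Pauli words are taken up to phase. For anticommuting words $s,s'$, the *exchange* $E(s,s')$ is the rotation generated by $ss'$. Its generator anticommutes with $s$ and $s'$, and commutes with every word that anticommutes with both. Each occurrence of an exchange has its own angle.

For a word $P\ne I$, let $\hat P$ be a single-qubit Pauli that anticommutes with it. Conjugating $R_P(\theta)$ by a $\hat P$ gate controlled on an ancilla gives $R_{P\otimes Z}(\theta)$. If that ancilla is in $|0\rangle$, this acts as $R_P(\theta)$.

### 1. Ancilla register

Let $d$ be the power of two with $2\sqrt{m+1}\le d<4\sqrt{m+1}$, so $d\ge4$. Take $a=d/2+1$ ancillas in $|0\rangle$, and on them define

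$$z=Z^{\otimes a},\qquad u_0=X_1,\qquad u_{d/2}=Y_1.$$

Choose the other $d-1$ words of $u_1,\dots,u_d$ to be distinct elements of

$$\{Z_1\cdots Z_{k-1}X_k,\ Z_1\cdots Z_{k-1}Y_k:\ 2\le k\le a\}.$$

Put $v_j=P_j\otimes u_0$. For each $j$, the words $z,v_j,u_1,\dots,u_d$ anticommute pairwise.

### 2. The circuit of Theorem 1

The circuit has five stages, listed in time order.

1. **Input tree.** Apply $E(z,u_1)$. Then, for $k=0,\dots,\log_2d-1$, apply $E(u_i,u_{i+2^k})$ for $i=1,\dots,2^k$.
2. **Sweeps.** For $j=1,\dots,m$, apply $C_j$ and then the $d$ exchanges $E(v_j,u_i)$. The index $i$ increases from $1$ to $d$ when $j$ is odd, and decreases when $j$ is even. The exchange with $i=d/2$ has generator $P_j\otimes Z_1$. It is the original rotation, with angle $\theta_j$, conjugated as above.
3. **Output tree.** Apply the exchanges of stage 1 in reverse order.
4. **Gadget layer of [1].** Give each system qubit a further ancilla with Bloch vector $(1,1,1)/\sqrt3$, and apply $R_{XX},R_{YY},R_{ZZ}$ to the pair.
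5. **Extractor.** With $w=\hat Q_*\otimes u_0$, apply $E(z,w)$ and then $E(w,Q_*)$.

When the new angles vanish, the register stays in $|0^a\rangle$ and (2) holds. The ancilla and gate counts are those stated in Theorem 1.

## Appendix B. Variance and gradient variance

We use the standard Pauli path description of second moments [1,12,13], and include a proof in the form needed here.

A *random path* starts at the output from a word $Q$ and moves backward. Clifford gates conjugate its current word. The path *hits* a rotation if its word anticommutes with the generator, and it is then multiplied by the generator with probability $1/2$. Other rotations leave it unchanged. Let $s_0$ be the word reached at the input, and let $\langle s_0\rangle$ be its expectation in the initial state of system and ancillas.

Call a circuit *separating* if it ends with a block of rotations such that every nonidentity system word anticommutes with some generator in that block. Stages 4 and 5 make the circuit above separating.

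**Lemma 1.** *Suppose that $O$ has one term or that the circuit is separating. Let $\mathbb E_\alpha$ refer to the random path from $Q_\alpha$, and let $\partial_t$ differentiate the angle of rotation $t$. Then*

$$\operatorname{Var}[L]=\sum_\alpha c_\alpha^2\,\mathbb E_\alpha\big[\mathbf1_{\text{some hit}}\langle s_0\rangle^2\big],\qquad \operatorname{Var}[\partial_tL]=\sum_\alpha c_\alpha^2\,\mathbb E_\alpha\big[\mathbf1_{t\text{ is hit}}\langle s_0\rangle^2\big].$$

*Under Pauli noise, each path has the additional factor $\prod\chi^2$, where $\chi$ runs over the eigenvalues of the noise channels on the words of the path.*

*Proof.* If $s$ anticommutes with $H$, then $R_H(\theta)^\dagger sR_H(\theta)=s\cos\theta+iHs\sin\theta$. So $L$ is a sum over paths of $\pm c_\alpha\langle s_0\rangle$ times a monomial with one sine or cosine for each hit. Distinct monomials are orthogonal, and the mean square of a monomial is the probability of its path.

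Two paths with the same monomial hit the same rotations and make the same choices. If they start from the same word, they coincide. If they start from $Q_\alpha\ne Q_\beta$, the product of their words remains $Q_\alpha Q_\beta$ throughout the final block. Some rotation in that block is then hit by exactly one of them, a contradiction. Hence all monomials are distinct, which gives the first formula.

Differentiation removes the monomials that do not contain angle $t$. It maps the others, up to sign, to distinct nonconstant monomials of the same norm. This gives the second formula. Pauli noise only multiplies each path by $\prod\chi$. ∎

At a given point of the circuit, let $\mu(s)$ be the probability that the path from $Q_*$ is at $s$. Let $p(s)$ be the mean of $\langle s_0\rangle^2$ for a path started there from $s$.

Crossing $E(s,s')$ backward replaces $\mu(s)$ and $\mu(s')$ by their mean $\bar\mu$. Crossing it forward replaces $p(s)$ and $p(s')$ by their mean $\bar p$. By Lemma 1, the angle of this exchange satisfies

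$$\operatorname{Var}[\partial_tL]\ge2c_*^2\,\bar\mu\,\bar p.\tag{B1}$$

## Appendix C. Proof of Theorem 1

### 1. Variance of the loss

Consider the path that moves $Q_*\to w\to z$ in the extractor and stays at $z$ at both copies of $E(z,u_1)$. It has no other hits, so its probability is $1/16$. Since $\langle z\rangle^2=1$, it contributes $c_*^2/16$.

Next, any $Q_\alpha$ crosses both gates of the extractor unchanged with probability at least $1/4$. In stage 4, each of its nonidentity factors hits two of three commuting generators. As observed in [1], multiplying by both moves that factor to its ancilla. This has probability $1/4$, and the factor then has squared expectation $1/3$. A word supported on these ancillas hits nothing earlier.

These paths contribute at least $c_\alpha^2\,12^{-|Q_\alpha|}/4$ and differ from the first path. This proves (3).

### 2. Effect of one sweep

For $0<\omega<\pi/2$, let $\beta(\omega)=\arg(2-e^{-i\omega})$, which lies in $[0,\omega]$. By continuity there is an $\omega\in[\pi/(d+2),\pi/(d+1)]$ with $(d+1)\omega+\beta(\omega)=\pi$. Put

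$$b(k)=\sin(k\omega),\qquad\lambda=(5-4\cos\omega)^{-1/2}.$$

Since $5-4\cos\omega\le1+2\omega^2$, we have $\lambda\ge e^{-\omega^2}\ge e^{-\pi^2/d^2}$.

**Lemma 2.** *Let $F_k\ge\kappa\,b(d+1-k)$ for $1\le k\le d$. Let $F'_0\ge0$ and $F'_k=(F'_{k-1}+F_k)/2$. Then $F'_k\ge\kappa\lambda\,b(k)$ for all $k$.*

*Proof.* We have

$$2b(k)-b(k-1)=\operatorname{Im}\big[e^{ik\omega}(2-e^{-i\omega})\big]=\lambda^{-1}\sin(k\omega+\beta)=\lambda^{-1}b(d+1-k).$$

Thus $\lambda b(k)=\frac12[\lambda b(k-1)+b(d+1-k)]$. The claim follows by induction from $b(0)=0$. ∎

This recursion describes a sweep acting on either $p$ or $\mu$. Here $F_k$ is the value at the $k$th word $u_i$ visited, and $F'_0$ is the initial value at $v_j$. The mean $F'_k$ is left at that $u_i$ and carried on by $v_j$.

The next sweep runs in the opposite direction, so it satisfies the hypothesis with $\kappa\lambda$ in place of $\kappa$. The gates $C_j$ act only on the system and do not change the values at the $u_i$.

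### 3. Variance of the gradients

At the input $p(z)=1$, so $p(u_i)\ge1/(2d)$ after the input tree. Going backward, $\mu(z)\ge1/4$ after stages 5 and 4, so $\mu(u_i)\ge1/(8d)$ after the output tree. Since $b\le1$, Lemma 2 applies from both ends.

At the $k$th exchange, in time order, of sweep $j$ we obtain

$$\bar p\ge\frac{\lambda^jb(k)}{2d},\qquad\bar\mu\ge\frac{\lambda^{m+1-j}b(d+1-k)}{8d}.$$

By (B1), the gradient variance of this exchange is at least

$$\frac{c_*^2\lambda^{m+1}}{8d^2}\,b(k)\,b(d+1-k).\tag{C1}$$

For $\theta_j$ we have $\{k,d+1-k\}=\{d/2,d/2+1\}$. Both arguments of the sine then lie in $[\pi/3,2\pi/3]$, so $b(k)b(d+1-k)\ge3/4$.

Put $\zeta=(m+1)/d^2\in(1/16,1/4]$. The function $\zeta e^{-\pi^2\zeta}$ is unimodal and exceeds $1/50$ at both endpoints. Therefore

$$\operatorname{Var}\left[\frac{\partial L}{\partial\theta_j}\right]\ge\frac{3c_*^2}{32}\cdot\frac{\zeta e^{-\pi^2\zeta}}{m+1}\ge\frac{c_*^2}{600(m+1)}.$$

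It remains to treat the added angles. We have $b(k)\ge\sin\omega=\Omega(1/d)$ for $1\le k\le d$, and $\lambda^{m+1}\ge e^{-\pi^2/4}$. So (C1) is $\Omega(c_*^2/d^4)$ for every angle in a sweep.

At an exchange in either tree, one of $\bar p,\bar\mu$ is $\Omega(1/d)$ by the halving just described. The other is $\Omega(1/d^2)$, since this bound holds at $z$ and at all $u_i$ after crossing the sweeps and is preserved by averaging. Both extractor angles are hit by the first path of Section C.1. Since $d^4=O(m^2)$, the proof is complete. ∎

## Appendix D. Proof of Theorem 2

The proof has two steps. First, in any circuit, the distribution of the contributing Pauli paths moves a total distance $O(\log N)$, once we ignore stabilizers that no earlier gate has disturbed. Second, a layer of $\mathcal C_{n,m}$ can have large gradients only if this distribution moves during the layer.

### 1. Reduction to a binary process

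Move all Clifford gates of the MPQC to the end. Its unitary becomes $U_0R_{H_N}\cdots R_{H_1}$, where $U_0$ is Clifford and the $H_t$ are signed Pauli words. Let $G_j$ be the generator that carries $\theta_j$.

**Lemma 3.** *The $G_j$ have the same commutation relations as the $P_j$. If $P_j=P_k$, then $G_jG_k$ has expectation $1$ in the initial state.*

*Proof.* Let $\psi$ purify the ancilla state. A dilation of a unitary channel leaves its environment independent of the input. So by (2), at $\boldsymbol\phi=\mathbf0$ the circuit maps $v\otimes\psi$ to $\mathcal C(\boldsymbol\theta)v\otimes\psi'(\boldsymbol\theta)$, with $\psi'$ independent of $v$.

Set all angles but $\theta_j$ to zero, and let $\psi_0,\psi_1,\psi_2$ be the values of $\psi'$ at $\theta_j=0,\pi,\pi/2$. The first two cases read

$$U_0(v\otimes\psi)=v\otimes\psi_0,\qquad U_0G_j(v\otimes\psi)=P_jv\otimes\psi_1.$$

The third then gives $v\otimes\psi_0-iP_jv\otimes\psi_1=(v-iP_jv)\otimes\psi_2$. Taking $v$ and $P_jv$ linearly independent shows that $\psi_0=\psi_1$. Hence $G_j(v\otimes\psi)=P_jv\otimes\psi$ for all $v$, and both claims follow. ∎

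Identify Pauli words with vectors in a binary symplectic space $V$. The form $\langle s,h\rangle$ is $1$ exactly when $s$ and $h$ anticommute. A subspace is *isotropic* if its elements commute pairwise.

The initial state is a product of single-qubit states. For a qubit with Bloch vector $(r_X,r_Y,r_Z)$, select its Pauli $X$, $Y$ or $Z$ with probability $r_X^2$, $r_Y^2$ or $r_Z^2$, and otherwise select nothing. Do this independently for all qubits. The selected operators span a random isotropic subspace $S$, and $\langle s\rangle^2=\Pr[s\in S]$.

The formulas of Lemma 1 are linear in $\langle s_0\rangle^2$. It therefore suffices to fix one $S$ of positive probability and replace $\langle s_0\rangle^2$ by $\mathbf1[s_0\in S]$. By Lemma 3, $S$ contains the vector of $G_jG_k$ whenever $P_j=P_k$.

Let $h_t$ be the vector of $H_t$. Write $\tau_h(s)=s+\langle s,h\rangle h$ and $\tau_t=\tau_{h_t}$. Let $s_N$ be the vector of $U_0^\dagger OU_0$. For uniform $x\in\mathbb F_2^N$ define

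$$s_{t-1}=\tau_t^{x_t}s_t,\qquad A_t=\tau_1^{x_1}\cdots\tau_t^{x_t},\qquad f(x)=\mathbf1[s_0\in S].$$

Thus $s_0=A_ts_t$. Put

$$p_t(s)=\Pr[A_ts\in S],\qquad\nu_t(s)=\Pr[f=1,\ s_t=s]=\Pr[s_t=s]\,p_t(s).$$

With $\Lambda(h)=\{s:\langle s,h\rangle=1\}$, the gradient variance at position $t$ is now $\nu_t(\Lambda(h_t))$.

Finally, let

$$K_t=S\cap\{h_1,\dots,h_t\}^\perp.$$

These subspaces decrease with $t$. The map $A_t$ fixes $K_t$ pointwise, so $p_t$ is constant on cosets of $K_t$.

### 2. Subspaces and cubes

**Lemma 4.** *Let $W$ be isotropic and put $r=\dim W-\dim(W\cap K_t)$. The mean of $p_t$ on any coset of $W$ is at most $(3/4)^r$.*

*Proof.* Let $S_t=A_t^{-1}S$. A coset of $W$ meets $S_t$ in at most $|W\cap S_t|$ points, so it suffices to bound $\mathbb E|W\cap S_t|/|W|$. We use induction on $t$. For $t=0$ the ratio is $2^{-r}$. If $W\perp h_t$, the claim is the same as for $t-1$.

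Otherwise let $W'=W\cap h_t^\perp$ and take $v\in W\setminus W'$. Every element of $v+W'$ anticommutes with every element of $v+h_t+W'$. So at most one of these two cosets meets the isotropic space $S_{t-1}$. Averaging over $x_t$ gives

$$\frac{\mathbb E|W\cap S_t|}{|W|}\le\frac34\cdot\frac{\mathbb E|W'\cap S_{t-1}|}{|W'|}.$$

Since $W'\cap K_{t-1}=W\cap K_t$, the induction hypothesis applies to $W'$ with exponent $r-1$. ∎

For $y$ with $f(y)=0$, let $F(y)=\{t:f(y+e_t)=1\}$. When $F=F(y)$ is nonempty, call $D=y+\operatorname{span}\{e_t:t\in F\}$ a *cube* with directions $F$. Let $D^+$ and $D^-$ be its parts on which $f=1$ and $f=0$. Put

$$t_D=\min F,\qquad\tilde h_u=A_u(y)h_u,\qquad W_t=A_t(y)^{-1}\operatorname{span}\{\tilde h_u:u\in F,\ u>t\}.$$

**Lemma 5.**

*(a) For $\xi$ supported on $F$, $f(y+\xi)$ is the parity of $\xi$. Every point of $D$ hits every $t\in F$.*

*(b) The space $W_t$ is isotropic, and $W_t\perp h_t$ for $t\in F$. For $t\ge t_D$ and $x$ uniform on $D^+$, the vector $s_t(x)$ is uniform on $s_t(y)+W_t$.*

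*(c) The sets $D^-$ of distinct cubes are disjoint. If $f(x)=1$ and $x$ hits $t$, then $x$ lies in exactly one cube that has $t$ as a direction.*

*Proof.* Write $s=s_0(y)$. Flipping coordinate $t$ changes $s$ to $\tau_{\tilde h_t}s$. So for $t\in F$ we have $\langle s,\tilde h_t\rangle=1$ and $s+\tilde h_t\in S$. For $t,u\in F$, isotropy of $S$ gives

$$0=\langle s+\tilde h_t,s+\tilde h_u\rangle=\langle\tilde h_t,\tilde h_u\rangle.$$

Moving the flipped factors to the left gives $A_t(y+\xi)=\big(\prod_{u\le t}\tau_{\tilde h_u}^{\xi_u}\big)A_t(y)$. Since $s_t=A_t^{-1}A_Ns_N$, it follows that

$$s_t(y+\xi)=A_t(y)^{-1}\Big(s+\sum_{u>t}\xi_u\tilde h_u\Big).\tag{D1}$$

If $\xi$ is odd, $s_0(y+\xi)$ is a sum of the vectors $s+\tilde h_u$ and lies in $S$. If $\xi$ is even, it anticommutes with those vectors and lies outside $S$. Equation (D1) also gives $\langle s_t(y+\xi),h_t\rangle=1$ for $t\in F$. This proves (a).

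On $D^+$, the bits $\xi_u$ with $u\in F\setminus\{t_D\}$ are independent and uniform. Together with (D1) and the commutation of the $\tilde h_u$, this proves (b).

If $y'\in D^-$, then $F(y')\supseteq F(y)$ by (a). So $y$ lies in the cube of $y'$, and the reverse inclusion follows in the same way. Thus every point of $D^-$ determines $D$.

Finally, suppose $f(x)=1$ and $x$ hits $t$. Then $s_0(x+e_t)$ anticommutes with $s_0(x)$, so $f(x+e_t)=0$. The cube of $x+e_t$ is the unique cube required in (c). ∎

### 3. Total movement of the path distribution

For a signed measure on $V$, let $\|\cdot\|_K$ be the $\ell_1$ norm of its image on $V/K$. Enlarging $K$ cannot increase this norm. Define

$$\epsilon_t=\|\nu_t-\nu_{t-1}\|_{K_{t-1}}+\|\tau_t\nu_t-\nu_t\|_{K_{t-1}}.$$

**Lemma 6.** *For any generators and any isotropic $S$, we have $\sum_{t=1}^N\epsilon_t\le14\ln N+26$.*

*Proof.* Give each cube the weight $w_D=2^{-N}|D^+|=2^{-N}|D^-|$. By Lemma 5(c), $\sum_Dw_D\le1$.

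*Cancellation inside cubes.* Only points with $f(x)=1$ that hit $t$ contribute to the two differences in $\epsilon_t$. By Lemma 5, these points are partitioned by the sets $D^+$ of the cubes having $t$ as a direction.

Call a direction $t$ a *pivot* of $D$ if $t=t_D$ or $h_t\notin W_t+K_{t-1}$. For every direction $t$ we have $W_{t-1}=W_t+\operatorname{span}\{h_t\}$. So if $t$ is not a pivot, Lemma 5(b) shows that $s_t$, $s_{t-1}$ and $s_t+h_t$ have the same distribution modulo $K_{t-1}$ on $D^+$. That cube contributes nothing to $\epsilon_t$. A cube with pivot $t$ contributes at most $4w_D$. Hence

$$\sum_t\epsilon_t\le4\sum_Dw_D\,\#\{\text{pivots of }D\}.\tag{D2}$$

*Counting pivots.* Fix $D$ and put $r_t=\dim(W_t+K_t)-\dim K_t$, so that $r_N=0$. We pass from $t>t_D$ to $t-1$ in two steps.

First replace $W_t$ by $W_{t-1}$. If $t\notin F$, then $W_{t-1}=\tau_t^{y_t}W_t$, and the dimension is unchanged because $\tau_t$ fixes $K_t$. If $t\in F$, the dimension does not decrease, and it increases by one at a pivot.

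Then replace $K_t$ by $K_{t-1}$. This lowers the dimension by at most one, and does so only if $W_{t-1}\cap K_{t-1}\ne W_{t-1}\cap K_t$. Call such a $t$ a *drop*. Writing $\delta_D$ for the number of drops and $r_D=r_{t_D}$, we obtain

$$\#\{\text{pivots of }D\}\le1+\delta_D+r_D.\tag{D3}$$

*Bounding the drops.* Call $t$ *critical* if $K_t\ne K_{t-1}$, and in that case fix $k_t\in K_{t-1}\setminus K_t$. A path that hits a critical $t$ *passes* if $\langle s_{t-1},k_t\rangle=0$.

Since $\langle h_t,k_t\rangle=1$, passing has probability $1/2$ given $x_{t+1},\dots,x_N$. Let $Z(x)$ count the passes, read backward, before the first failure. Then $\Pr[Z\ge r]\le2^{-r}$, so $\mathbb EZ\le1$. A path with $f=1$ never fails, because $\langle s_{t-1},k_t\rangle=\langle s_0,k_t\rangle=0$.

A drop $t$ is critical, and $\langle\cdot,h_t\rangle$ is nonzero on $W_{t-1}$ and hence on $W_t$. By Lemma 5(b), exactly half of $D^+$ hits $t$. Flipping coordinate $t_D$ maps $D^+$ onto $D^-$ without changing $s_t$ for $t\ge t_D$. So the mean of $Z$ on $D^-$ is at least $\delta_D/2$. The sets $D^-$ are disjoint, and therefore

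$$\sum_Dw_D\delta_D\le2\,\mathbb EZ\le2.\tag{D4}$$

*Bounding the final dimension.* By Lemmas 4 and 5(b) and Jensen's inequality, the mean of $-\ln p_{t_D}(s_{t_D})$ on $D^+$ is at least $r_D\ln(4/3)$.

Give mass $2^{-N}$ to each pair $(D,x)$ with $x\in D^+$. The total mass is at most one, and $(t_D,x)$ determines $D$. So the pairs with $p_{t_D}(s_{t_D}(x))<e^{-u}$ have mass at most

$$\sum_t\Pr[f=1,\ p_t(s_t)<e^{-u}]=\sum_t\mathbb E\big[p_t(s_t)\mathbf1[p_t(s_t)<e^{-u}]\big]\le Ne^{-u}.$$

Integrating this tail bound gives

$$\ln(4/3)\sum_Dw_Dr_D\le\int_0^\infty\min(1,Ne^{-u})\,du=\ln N+1.\tag{D5}$$

Combining (D2)–(D5) yields $\sum_t\epsilon_t\le4\big(3+(\ln N+1)/\ln(4/3)\big)\le14\ln N+26$. ∎

### 4. Gradients within one layer

Fix a complete layer of $\mathcal C_{n,m}$ other than the first. Let its first and last original rotations have positions $t_-+1$ and $t_+$ in the MPQC. Put

$$\Delta=\sum_{t_-<t\le t_+}\epsilon_t,\qquad K=K_{t_-},\qquad\eta=(2/3)^{n/4}.$$

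Since $n\ge10\ln m$, we have $\eta\le1/m$.

Let $\mathsf z_i,\mathsf x_i,\mathsf g$ be the vectors of the generators corresponding to $Z_i,X_i,X^{\otimes n}$ in this layer. By Lemma 3 they have the commutation relations of those words. Each differs by an element of $S$ from the corresponding generator of the first layer. Since $K$ is orthogonal to $S$ and to the first layer, it is orthogonal to all of them. Their maps $\tau_h$ therefore act on $V/K$.

Let $\nu$ be the image of $\nu_{t_-}$ on $V/K$. For an original rotation of the layer, with position $t$ and generator $h$, the triangle inequality gives

$$\|\nu_t-\nu_{t_-}\|_K\le\Delta,\qquad\|\tau_h\nu-\nu\|_1\le2\Delta.\tag{D6}$$

Say that $i$ is *active* for $s$ if $s$ anticommutes with $\mathsf x_i$ or $\mathsf z_i$. Let $\mathcal H$ be the set of vectors with at least $n/2$ active indices. We first show that $\nu(\mathcal H)$ is small.

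The planes $\operatorname{span}\{\mathsf x_i,\mathsf z_i\}$ are nondegenerate and mutually orthogonal. The map $\tau_{\mathsf x_i}\tau_{\mathsf z_i}$ cycles the three nonzero vectors of plane $i$ and fixes its orthogonal complement. These maps generate a group $\Gamma\cong\mathbb Z_3^n$ that preserves active indices. Each element of $\Gamma$ is a product of at most $2n$ of the maps in (D6), so it moves $\nu$ by at most $4n\Delta$.

Suppose $s$ has $k$ active indices. Its orbit has $3^k$ points and lies in a coset of the sum of the $k$ active planes. An isotropic space meets that coset in at most $2^k$ points. Thus, for $s\in\mathcal H$, the mean of $p_{t_-}$ on the orbit of $s$ is at most $(2/3)^{n/2}=\eta^2$.

Let $\mathcal B=\{s\in\mathcal H:p_{t_-}(s)\ge\eta\}$, which is a union of cosets of $K$. By Markov's inequality, $\mathcal B$ occupies at most a fraction $\eta$ of any orbit. Averaging over $\Gamma$ gives $\nu(\mathcal B)\le\eta+4n\Delta$. Also $\nu(\mathcal H\setminus\mathcal B)\le\eta$, by the formula for $\nu_{t_-}$. Hence

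$$\nu(\mathcal H)\le2\eta+4n\Delta.$$

If $s\in\Lambda(\mathsf g)$, then each $\mathsf z_i$ anticommutes with exactly one of $s$ and $\tau_{\mathsf g}s$, so one of these two vectors lies in $\mathcal H$. Similarly, if $s\in\Lambda(\mathsf z_i)$, then $s$ or $\tau_{\mathsf z_i}s$ lies in $\Lambda(\mathsf g)$. If $s\in\Lambda(\mathsf x_i)$, then $s$ or $\tau_{\mathsf x_i}s$ lies in $\Lambda(\mathsf z_i)$. By (D6),

$$\begin{aligned}
\nu(\Lambda(\mathsf g))&\le2\nu(\mathcal H)+2\Delta,\\
\nu(\Lambda(\mathsf z_i))&\le2\nu(\Lambda(\mathsf g))+2\Delta,\\
\nu(\Lambda(\mathsf x_i))&\le2\nu(\Lambda(\mathsf z_i))+2\Delta.
\end{aligned}$$

Every original rotation of the layer therefore satisfies

$$\nu_t(\Lambda(h_t))\le8\nu(\mathcal H)+15\Delta\le16\eta+(32n+15)\Delta.$$

The intervals $(t_-,t_+]$ of different layers are disjoint. The first layer and a possible incomplete last layer contain at most $2(2n+1)$ parameters, each of gradient variance at most one. Summing over layers, applying Lemma 6 and averaging over $S$, we obtain

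$$\sum_{j=1}^m\operatorname{Var}\left[\frac{\partial L}{\partial\theta_j}\right]\le2(2n+1)+16+(2n+1)(32n+15)(14\ln N+26).$$

This proves Theorem 2. ∎

## Appendix E. Proof of Theorem 3

Take ancillas $0,\dots,q+1$ in $|0\rangle$. In this appendix, define the pairwise anticommuting words

$$u_\ell=X_\ell Z_{\ell+1}\cdots Z_qX_{q+1}\quad(0\le\ell\le q),\qquad z=u_{q+1}=Z_{q+1}.$$

The exchange $E_\ell=E(u_{\ell-1},u_\ell)$ is the two-qubit rotation generated by $X_{\ell-1}Y_\ell$.

A block of level $0$ is one gate $U_j$, with $R_{P_j}$ conjugated to $R_{P_j\otimes Z_0}$ as in Appendix A. Add empty blocks until there are $2^q$ of them. A block of level $\ell$ joins two consecutive blocks $B,B'$ of level $\ell-1$ in the sequence

$$E_\ell,\ B,\ E_\ell,\ B',\ E_\ell.$$

The full circuit applies $E_{q+1}$, the block of level $q$, and $E_{q+1}$ again. It then applies $R_X$ and $R_Z$ to each system qubit, and ends with the extractor for $w=\hat Q_*\otimes X_{q+1}$. This circuit satisfies (2), is separating, and has the stated size.

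Fix $j$. We claim that in each block of level $\ell$ containing $U_j$ there is a path from $u_\ell$ to $u_\ell$ that hits $\theta_j$ and exactly $3\ell$ exchanges. At level $0$, the word $u_0$ anticommutes with $P_j\otimes Z_0$, and we take the branch that leaves it unchanged.

At level $\ell$, the path moves to $u_{\ell-1}$ on entering the sub-block that contains $U_j$, and moves back to $u_\ell$ on leaving it. It stays at $u_\ell$ at the remaining copy of $E_\ell$. The other sub-block acts only on the system and on ancillas $0,\dots,\ell-1$, so it does not meet the support of $u_\ell$. The claim follows by induction.

Complete this path by $Q_*\to w\to z\to u_q$ at the output and by $u_q\to z$ at the input. It has $3q+5$ hits and ends with $\langle z\rangle^2=1$. The only other gates that meet its support are the two controlled Paulis around $R_{P_j}$.

A noise channel has eigenvalue at least $1-2\gamma$ on every word, and eigenvalue $1$ on words with disjoint support. Lemma 1 therefore gives

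$$\operatorname{Var}\left[\frac{\partial\widetilde L}{\partial\theta_j}\right]\ge c_*^2\,2^{-(3q+5)}(1-2\gamma)^{2(3q+7)}\ge\frac{(1-2\gamma)^{6q+14}c_*^2}{256\,m^3},$$

where we used $2^q<2m$.

Finally, the path $Q_*\to w\to z$ that then stays at $z$ has four hits and meets no other gate. It contributes at least $(1-2\gamma)^8c_*^2/16$ to $\operatorname{Var}[\widetilde L]$. ∎
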